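# A short proof of the sample complexity of distinguishing similar alternatives

Claude

*Autonomous unpublished manuscript*

**Two sources of items are often compared by showing raters a mixed slate and asking about its order. Chierichetti, Kumar, and Tomkins determined how many such trials the Permutation, Ordinal, and Prefix tests need in the Bradley–Terry model. Their formula is exact up to a factor $1\pm O(\epsilon)$ when the slate and the error probability are fixed and the known gap $\epsilon$ between the sources tends to zero. We give a short, self-contained proof of this theorem, error term included. One Cauchy integral yields matching upper and lower bounds on the error probability, without a central limit theorem. One vector yields all three leading coefficients, through its length, a coordinate, and a tail sum.**

discrete choice | sample complexity | Fisher information

> **Significance.** Choosing the cheapest of several comparison tests requires their sample complexities with exact constants. For similar alternatives under Gumbel noise, three known formulas of this kind follow from two elementary lemmas. The first explains why the formulas share one shape. The second obtains their constants without computing the answer distribution of each test.

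A rater who has tasted several coffees from two roasters can be asked to rank them all, to name the worst, or to pick out the best few. Chierichetti, Kumar, and Tomkins (1) found how many raters each question requires when the roasters are nearly equal in quality. Our purpose is to prove their main theorem as simply as possible.

Parts of the problem are classical. Savage (2) found the locally best rank statistic for this model, which reappears as the log-rank statistic (3). Hajek, Oh, and Xu (4) computed the Fisher information of a full ranking of equally good items. General formulas for the sample complexity of binary testing are also known (5, 6), but only up to constant factors. The textbook way to reach relative error $O(\epsilon)$ is to estimate three moments of the log-likelihood ratio under each hypothesis and apply the Berry–Esseen theorem to both.

We avoid that step by writing the minimum of two numbers as an average of complex powers. These factor over independent trials, so one Taylor expansion suffices. We then handle the three tests together, as ways of grouping the positions of a ranking. Beyond calculus, the proof uses only the characteristic function of the Cauchy distribution and the memorylessness of exponential variables.

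## Formal Model

We use the model of ref. 1. A slate holds $s\ge1$ strong and $w\ge1$ weak items, and $n=s+w$. Strong items have base score $\bar\epsilon$ and weak items have base score $0$. In each independent trial, the rater adds to every base score an independent standard Gumbel variable, with distribution function $\exp(-e^{-t})$. The rater then ranks the items, putting the highest score in position 1.

The experimenter knows the source of each item, and knows that $\bar\epsilon\in\{0,\epsilon\}$ for a given $\epsilon>0$. A *rule*, possibly randomized, guesses $\bar\epsilon$ from the answers of $N$ trials. Let $\alpha$ and $\beta$ be its error probabilities when $\bar\epsilon=0$ and $\bar\epsilon=\epsilon$, and let
$$R_N=\min_{\text{rules}}\ \max(\alpha,\beta).$$
Since a rule may ignore answers, $R_N$ is nonincreasing in $N$. The *sample complexity* at error $\delta$ is the least $N$ with $R_N\le\delta$.

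## Families of Tests

Split the positions $1,\dots,n$ into blocks. In the resulting *block test*, the rater reports which set of items occupies each block. The three families are all of this kind:

- **Permutation** (the whole ranking): every position is its own block.
- **Ordinal($k$)** (the $k$th best item, $1\le k\le n$): the blocks are $\{k\}$ and its complement.
- **Prefix($k$)** (the set of the $k$ best items, $1\le k<n$): the blocks are $\{1,\dots,k\}$ and its complement.

Prefix($n$) is left out because its answer is always the whole slate.

## Sample Complexity Results

Write $H_t=\sum_{i=1}^t1/i$, with $H_0=0$, and $h_k=H_n-H_{n-k}$. Let $\operatorname{inverf}$ be the inverse of $\operatorname{erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-t^2}dt$. All proofs are in *Appendix*, section 2.

**Theorem 1** (Chierichetti, Kumar, and Tomkins). *Fix $s,w\ge1$, one of the tests above, and $0<\delta<\frac12$. As $\epsilon\to0$, the sample complexity at error $\delta$, or at any error $\delta\pm O(\epsilon)$, is*
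$$(1\pm O(\epsilon))\cdot\frac{C}{\epsilon^2}\cdot\operatorname{inverf}(1-2\delta)^2,$$
*where*
$$C=\frac{8(n-1)}{sw}\cdot\begin{cases}\dfrac{n}{n-H_n}&\text{Permutation}\\[2ex]\dfrac{n-1}{(h_k-1)^2}&\text{Ordinal}(k)\\[2ex]\dfrac{k}{(n-k)\,h_k^2}&\text{Prefix}(k).\end{cases}\tag*{[1]}$$

The proof also applies if rules must be deterministic, or if the error is measured by $(\alpha+\beta)/2$.

A test enters the theorem through a single number. If one trial produces answer $y$ with probability $p_\epsilon(y)$, define
$$g(y)=\frac{d}{d\epsilon}\ln p_\epsilon(y)\Big|_{\epsilon=0},\qquad I=\sum_yp_0(y)\,g(y)^2 .$$
Thus $I$ is the Fisher information of one answer.

**Lemma 2.** *Let $p_\epsilon$ be distributions on a fixed finite set, with each $p_\epsilon(y)$ positive and smooth near $\epsilon=0$, and with $I>0$. For all sufficiently small $\epsilon>0$ and all $N\ge1$,*
$$R_N=\frac12\Big(1-\operatorname{erf}\sqrt{NI\epsilon^2/8}\Big)+O\big(\epsilon+N^{-1/2}\big),$$
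*where the implied constant depends only on the family $p_\epsilon$.*

**Lemma 3.** *Let $a_i=1-h_i$ for $1\le i\le n$. The answer probabilities of a block test are positive and smooth in $\epsilon$, and*
$$I=\frac{sw}{n(n-1)}\cdot S,\qquad S=\sum_{\text{blocks }B}\frac1{|B|}\Big(\sum_{i\in B}a_i\Big)^2.\tag*{[2]}$$
*Moreover,*
$$\sum_ia_i=0,\qquad\sum_ia_i^2=n-H_n,\qquad\sum_{i>k}a_i=-(n-k)\,h_k.\tag*{[3]}$$

## Leading Coefficients Compared

The values of $S$ can be read from Eq. **3**. When there are two blocks, their sums are negatives of each other, so they have the same square.

| Test | Feature of $a$ | $S$ |
|---|---|---|
| Permutation | length | $n-H_n$ |
| Ordinal($k$) | $k$th coordinate | $(1-h_k)^2\left(1+\frac1{n-1}\right)=\frac{n(h_k-1)^2}{n-1}$ |
| Prefix($k$) | tail sum | $(n-k)^2h_k^2\left(\frac1k+\frac1{n-k}\right)=\frac{n(n-k)h_k^2}{k}$ |

In each row, $\frac8I=\frac{8(n-1)}{sw}\cdot\frac nS$ is the coefficient $C$ of Eq. **1**.

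## Discussion

The theorem belongs to ref. 1, and the individual tools are known. The $a_i$ are, up to sign and centering, Savage's scores (2), and the Permutation value of $I$ is contained in refs. 2 and 4. Averaging the log-likelihood derivative over unobserved data goes back to Fisher (7). Averaged scores and the variance of a linear rank statistic are standard (8). The orthogonal vectors in the proof of Lemma 3 are Helmert's (9), and the parity argument showing $h_k\ne1$ is Kürschák's (10).

On the analytic side, Eq. **4** below is the spectral representation of the intersection kernel (11), and Eq. **5** is a form of Craig's formula (12). The quantity $\varphi$ is a Hellinger transform (13) at a complex argument, and the threshold rules are those of Neyman and Pearson (14).

Our contribution is the route through these tools. The two-sided bound in Eq. **7** treats both hypotheses and both directions of the theorem at once. It replaces the Berry–Esseen theorem and the smoothing argument behind it. Orthogonality then makes identities for sums of harmonic numbers unnecessary.

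The only earlier proof of the full theorem that we know of is in the supporting information of ref. 1. We were unable to consult it, so we make no step-by-step comparison with it.

**Data Availability.** No data were used.

# Appendix

## 1. Preliminaries

Let $T$ have the Cauchy density $\frac1{\pi(1+t^2)}$, so that $\mathbb E\,e^{\mathrm ixT}=e^{-|x|}$ for real $x$. Put
$$\theta=\frac{1+\mathrm iT}2,\qquad r=|\theta|\ge\frac12,\qquad\text{so that}\qquad\theta(1-\theta)=r^2=\frac{1+T^2}4 .$$
For $p,q>0$ we have $p^{1-\theta}q^\theta=\sqrt{pq}\,e^{\mathrm iT\ln(q/p)/2}$, and hence
$$\mathbb E\big[p^{1-\theta}q^\theta\big]=\sqrt{pq}\;e^{-|\ln(q/p)|/2}=\min(p,q).\tag*{[4]}$$
For $z\ge0$,
$$\mathbb E\,e^{-4z^2r^2}=1-\operatorname{erf}(z).\tag*{[5]}$$
Indeed, both sides are continuous and equal $1$ at $z=0$. For $z>0$, the left side has derivative $-\frac{2z}\pi\int_{\mathbb R}e^{-z^2(1+t^2)}dt=-\frac2{\sqrt\pi}e^{-z^2}$, as does the right side.

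## 2. Derivations

### 2.1. Proof of Lemma 2

Let $P$ and $Q$ be the distributions of the sequence $\omega$ of $N$ answers under $p_0$ and $p_\epsilon$. Define the following function of $T$:
$$\varphi=\sum_yp_0(y)^{1-\theta}p_\epsilon(y)^\theta.$$
It satisfies $|\varphi|\le\sum_y\sqrt{p_0(y)p_\epsilon(y)}\le1$.

*Bounding the error by $\varphi$.* For $0<\lambda<1$, every rule satisfies
$$\lambda\alpha+(1-\lambda)\beta\ \ge\ \sum_\omega\min\big(\lambda P(\omega),(1-\lambda)Q(\omega)\big)\ =\ \mathbb E\big[\lambda^{1-\theta}(1-\lambda)^\theta\varphi^N\big].\tag*{[6]}$$
The inequality holds because each $\omega$ contributes a convex combination of $\lambda P(\omega)$ and $(1-\lambda)Q(\omega)$ to the left side. The equality is Eq. **4** together with independence of the trials. The inequality is tight for any rule that outputs $\epsilon$ where $Q/P>\frac\lambda{1-\lambda}$ and outputs $0$ where $Q/P<\frac\lambda{1-\lambda}$.

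One such threshold rule has $\alpha=\beta$. To find it, start from the rule that always outputs $0$. Visit the sequences $\omega$ in decreasing order of $Q/P$, and on each in turn raise the probability of outputting $\epsilon$ from $0$ to $1$. The pair $(\alpha,\beta)$ moves continuously from $(0,1)$ to $(1,0)$, so at some point $\alpha=\beta$.

Apply Eq. **6** to an arbitrary rule with $\lambda=\frac12$, and to this threshold rule with its own $\lambda$. Since $|\lambda^{1-\theta}(1-\lambda)^\theta|=\sqrt{\lambda(1-\lambda)}\le\frac12$, we get
$$\tfrac12\,\mathbb E\,\varphi^N\ \le\ R_N\ \le\ \tfrac12\,\mathbb E\,|\varphi|^N.\tag*{[7]}$$

*Expanding $\varphi$.* The implied constants below do not depend on $T$, $N$, or $\epsilon$. Let $u=p_\epsilon/p_0-1=\epsilon g+O(\epsilon^2)$. Then $\sum p_0u=0$ and $\sum p_0u^2=I\epsilon^2+O(\epsilon^3)$. The third derivative of $t\mapsto(1+t)^\theta$ has modulus $|\theta(\theta-1)(\theta-2)|(1+t)^{-5/2}=O(r^3)$ on $[-\frac12,\frac12]$. Taylor's theorem therefore gives
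$$\varphi=\sum p_0\,(1+u)^\theta=1-\tfrac12I\epsilon^2r^2+O(\epsilon^3r^3).$$

Put $m=NI\epsilon^2/2$ and fix a sufficiently small constant $c>0$. When $\epsilon r\le c$, taking logarithms shows that $\varphi^N=e^{-mr^2(1+\eta)}$, where the complex number $\eta$ satisfies $|\eta|=O(\epsilon r)$ and $|\eta|\le\frac12$. Integrating the derivative along the segment from $0$ to $\eta$,
$$\big|\varphi^N-e^{-mr^2}\big|\le|\eta|\,mr^2e^{-mr^2/2}=O\Big(\frac\epsilon{\sqrt m}\Big)\cdot(mr^2)^{3/2}e^{-mr^2/2}=O(N^{-1/2}),$$
because $t^{3/2}e^{-t/2}$ is bounded for $t\ge0$.

The remaining event $\epsilon r>c$ has probability $O(\epsilon)$, since $\Pr(|T|>t)\le1/t$. On that event the difference is at most $2$. Thus
$$\mathbb E\,\big|\varphi^N-e^{-mr^2}\big|=O\big(\epsilon+N^{-1/2}\big).$$
Both ends of Eq. **7** are therefore $\frac12\mathbb E\,e^{-mr^2}+O(\epsilon+N^{-1/2})$. Eq. **5** with $z=\sqrt m/2$ finishes the proof. ∎

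*Other conventions.* The least value of $(\alpha+\beta)/2$ is the left end of Eq. **7**, and a deterministic rule attains it. The rule with $\alpha=\beta$ randomizes on at most one sequence, whose probability under either hypothesis is at most $\gamma^N$ for a constant $\gamma<1$. Making it deterministic costs $\gamma^N=O(N^{-1/2})$. So Lemma 2, and with it the proof of Theorem 1, holds under these conventions too.

### 2.2. Proof of Lemma 3

Let $\mathbf 1_A\in\mathbb R^n$ be the indicator vector of a set $A$ of positions, and put
$$d_j=\mathbf 1_{\{j\}}-\frac{\mathbf 1_{\{j,\dots,n\}}}{n-j+1}\qquad(1\le j\le n).$$
Coordinate $i$ of $\sum_jd_j$ is $1-\sum_{j\le i}\frac1{n-j+1}=1-h_i$, so $a=\sum_jd_j$. This gives the three parts of Eq. **3**:

- Each $d_j$ has coordinate sum zero, and hence so does $a$.
- If $j<l$, then $d_j$ is constant on the support of $d_l$, so the two are orthogonal. Hence $\|a\|^2=\sum_j\|d_j\|^2=\sum_j\big(1-\frac1{n-j+1}\big)=n-H_n$.
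- The last $n-k$ coordinates of $d_j$ sum to $-\frac{n-k}{n-j+1}$ if $j\le k$, and to $0$ otherwise. Adding over $j$ gives $-(n-k)h_k$.

For a given ranking, let $x_i=1$ if position $i$ holds a strong item, and $x_i=0$ otherwise. The variables $e^{-\text{score}}$ are independent exponentials, of rate $e^\epsilon$ for strong items and rate $1$ for weak ones. By memorylessness, the ranking has probability
$$\prod_{j=1}^n\frac{e^{\epsilon x_j}}{e^{\epsilon x_j}+\dots+e^{\epsilon x_n}} .$$
This is positive and smooth in $\epsilon$. At $\epsilon=0$ it equals $1/n!$, and its logarithmic derivative is $\sum_j\langle d_j,x\rangle=\langle a,x\rangle$.

Summing over the rankings that produce an answer $y$ shows that $g(y)$ is the average of $\langle a,x\rangle$ over them. These rankings arise from any one of them by permuting positions within blocks. Hence $g(y)=\langle\bar a,x\rangle$, where $\bar a$ replaces each coordinate of $a$ by the mean over its block. Note that $\sum_i\bar a_i=0$ and $\|\bar a\|^2=S$.

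For a uniformly random ranking, $\mathbb E\,x_i^2=\frac sn$, and $\mathbb E\,x_ix_j=\mu:=\frac{s(s-1)}{n(n-1)}$ when $i\ne j$. Therefore
$$I=\mathbb E\,\langle\bar a,x\rangle^2=\Big(\frac sn-\mu\Big)\|\bar a\|^2+\mu\Big(\sum_i\bar a_i\Big)^2=\frac{sw}{n(n-1)}\,S.\qquad∎$$

### 2.3. Proof of Theorem 1

We first check that $I>0$. By the table this is clear for Permutation and Prefix, while Ordinal requires $h_k\ne1$. For $k=1$ we have $h_1=1/n<1$. For $k\ge2$, the least common multiple $L$ of $n-k+1,\dots,n$ is even. The largest power of $2$ dividing $L$ divides exactly one of these integers, since an even multiple of it lies between any two odd multiples. So $Lh_k=\sum_{j=n-k+1}^nL/j$ is odd, and $h_k\neq1$.

Lemma 2 now applies, and the table gives $C=8/I$. Put $z=\operatorname{inverf}(1-2\delta)>0$ and $N_0=Cz^2/\epsilon^2$. Uniformly over integers $N=tN_0$ with $\frac12\le t\le2$,
$$R_N=F(t)+O(\epsilon),\qquad F(t)=\tfrac12\big(1-\operatorname{erf}(z\sqrt t)\big).$$
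Here $F(1)=\delta$, and $F'$ is bounded above by a negative constant on $[\frac12,2]$. So for any target error $\delta'=\delta\pm O(\epsilon)$ there is a constant $K$ such that, for all small $\epsilon$,
$$R_{\lfloor(1-K\epsilon)N_0\rfloor}\ >\ \delta'\ >\ R_{\lceil(1+K\epsilon)N_0\rceil}.$$
Since $R_N$ is nonincreasing, the least $N$ with $R_N\le\delta'$ is $(1\pm O(\epsilon))N_0$. ∎
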